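\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Ehat}{\widehat{\operatorname{E}}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vbar}{\bar{v}}
\newcommand{\vb}[1]{\bar{v}_{\{#1\}}}
\allowdisplaybreaks

\begin{document}

\title{Recovering Gossip Networks from Their Version Ages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source creates versions as a unit rate Poisson process, and $n$ nodes forward these versions over Poisson links. Yates showed how to compute the average version ages from the link rates. This work addresses the inverse problem. For reversible networks with known node weights, the average ages of sets of at most three nodes determine all rates through a positive definite linear system. This class includes symmetric networks, and also uniform push, pull and push-pull gossip on undirected graphs with known degrees. For these three protocols on a graph of bounded degree, with a fixed known gossip rate, bounded total source rate and average ages at most $v$, a polynomial time algorithm recovers the graph exactly, with high probability, from $O(v\log v\log n)$ independent snapshots of the ages. No transmission is observed. The ring shows that the linear dependence on $v$ is optimal up to logarithms. For arbitrary directed networks, average ages are not enough, but the distribution of a snapshot determines the rate of every link that can deliver a fresher version. By contrast, computing an average age exactly from the rates is \#P-hard, and takes exponential time under the exponential time hypothesis.
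\end{abstract}

\section{Introduction}\label{sec:intro}
In a gossip network, each node stores the latest version of a source that it has received and forwards this version to its neighbors at random times. Yates \cite{Yates} measured the timeliness of such a network by the version age, the number of versions by which a node lags the source. He showed that the average ages can be computed from the link rates by a recursion over subsets of nodes. Much of the subsequent work has asked how connectivity shapes the age \cite{survey}. For example, the age grows as $\log n$ on the complete graph, as $n^{1/3}$ on the grid, and as $\sqrt{n}$ on the ring \cite{Yates,Buyukates,MM}.

In this work, we ask how much of the connectivity is recorded in the ages. Every node stores a version number, and reading it requires no log of past traffic. An operator may wish to use these numbers to learn which links are working. A designer who wants to keep a topology private needs to know what they reveal.

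There are two obstacles. First, a snapshot of the version numbers does not show who sent an update to whom, or when. Neighbors often hold the same version, and nothing indicates which of them had it first. Second, the map from rates to ages is hard to evaluate. Yates believed that the exponential complexity of his recursion is unavoidable, and we confirm this for exact computation under standard complexity assumptions.

Nevertheless, the inverse map is tractable for a broad class of networks. The recursion of \cite{Yates} is linear in the rates as well as in the ages. For reversible networks with known node weights, we show that its equations for single nodes and pairs are the normal equations of a least squares problem. A least squares fit to fully observed traffic would use, for each pair of nodes, the probability that one is informed before the other. Under reversibility only the sum of the two probabilities enters, and this sum is one. Thus the order of the transmissions need not be observed.

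This leads to an algorithm whose number of snapshots is governed by the age itself. For example, under uniform gossip with a uniform source, a regular expander of bounded degree is recovered exactly from a polylogarithmic number of snapshots. We also determine exactly which rates are identifiable in an arbitrary directed network.

\section{System Model and Summary of Results}\label{sec:model}
We use the model of \cite{Yates}. The source is node $0$, the other nodes form the set $\Ncal=\{1,\ldots,n\}$, and $\Vcal=\Ncal\cup\{0\}$. The source creates versions as a Poisson process of rate $\lambda_{00}$. For distinct $i\in\Vcal$ and $j\in\Ncal$, node $i$ sends its version to node $j$ as a Poisson process of rate $\lambda_{ij}$, and node $j$ keeps the fresher of the two versions. All of these processes are independent. We put $\lambda_{jj}=0$ for $j\in\Ncal$.

The stationary ages depend only on the ratios $\lambda_{ij}/\lambda_{00}$, so we choose the time unit to make $\lambda_{00}=1$. Throughout, every node can be reached from the source over links of positive rate.

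The version age $X_j$ is the number of versions by which node $j$ lags the source, and $X_0=0$. A \emph{snapshot} is a sample of $(X_1,\ldots,X_n)$ from the stationary distribution. The average age of a nonempty set $S\subseteq\Vcal$ is $\vbar_S=\E[\min_{j\in S}X_j]$, which is zero if $0\in S$. After clearing the denominator, \cite[Theorem~1]{Yates} states that
\begin{equation}\label{eq:yates}
\sum_{j\in S}\sum_{l\in\Vcal}\lambda_{lj}\bigl(\vbar_S-\vbar_{S\cup\{l\}}\bigr)=1,
\qquad \emptyset\ne S\subseteq\Ncal.
\end{equation}

We call the network \emph{reversible} with weights $w_1,\ldots,w_n>0$ if
\begin{equation}\label{eq:rev}
w_j\lambda_{ij}=w_i\lambda_{ji},\qquad i,j\in\Ncal.
\end{equation}
No condition is placed on the source rates $\lambda_{0j}$. Symmetric networks are reversible with $w_j=1$. The usual protocols on an undirected graph with degrees $d_j\le d$ are also reversible. On each edge they have
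\begin{equation}\label{eq:protocols}
\begin{array}{lll}
\text{push:} & \lambda_{ij}=\lambda/d_i, & w_j=1/d_j,\\
\text{pull:} & \lambda_{ij}=\lambda/d_j, & w_j=d_j/d,\\
\text{push-pull:} & \lambda_{ij}=\lambda/d_i+\lambda/d_j, & w_j=1,
\end{array}
\end{equation}
and an isolated node has $w_j=1$.

A reversible network is described by its \emph{conductances} $c^*_{ij}=w_j\lambda_{ij}$, where $i\in\Vcal$ and $j\in\Ncal$. By \eqref{eq:rev}, these form a vector $c^*$ indexed by the unordered pairs $e=\{i,j\}$ of distinct nodes in $\Vcal$.

For $j\in\Ncal$ and $i,l\in\Vcal\setminus\{j\}$, possibly equal, define
\begin{align}
M^j_{il}&=\vb{j}-\vb{i,j}-\vb{j,l}+\vb{i,j,l}\nonumber\\
&=\E\bigl[(X_j-\max(X_i,X_l))^+\bigr].\label{eq:M}
\end{align}
For a vector $c$ indexed by unordered pairs, define
\begin{equation}\label{eq:Q}
Q(c)=\sum_{j\in\Ncal}\frac{1}{w_j}\sum_{i,l\ne j}M^j_{il}\,c_{ij}c_{lj}.
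\end{equation}
Our first result inverts \eqref{eq:yates}.

\begin{theorem}\label{thm:inverse}
In a reversible network with weights $w$, the quadratic form $Q$ is positive definite, and $c^*$ is the unique minimizer of $\frac12Q(c)-\sum_e c_e$. Equivalently, $c^*$ is the unique solution of the $n(n+1)/2$ linear equations
\begin{subequations}\label{eq:normal}
\begin{align}
\frac1{w_j}\sum_{l\ne j}M^j_{0l}c_{lj}&=1,\label{eq:normal1}\\
\frac1{w_j}\sum_{l\ne j}M^j_{il}c_{lj}+\frac1{w_i}\sum_{l\ne i}M^i_{jl}c_{li}&=1,\label{eq:normal2}
\end{align}
\end{subequations}
where $j\in\Ncal$ and $1\le i<j$. In particular, the weights and the average ages of sets of at most three nodes determine every rate.
\end{theorem}

The proof appears in Section~\ref{sec:proof1}. The theorem requires no sparsity and no bound on the rates, and the source may be linked to just one node.

In Section~\ref{sec:applications}, we replace the average ages by sample averages and obtain the following result. Here and below, $C$ is a sufficiently large absolute constant and $0<\delta<1$.

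\begin{theorem}\label{thm:samples}
Let $R,v\ge2$. Consider a reversible network with known weights $w_j\in[1/R,1]$, in which $\sum_i\lambda_{ij}\le R$ and $\vb{j}\le v$ for all $j\in\Ncal$. Given $R$ and
\begin{equation}\label{eq:K}
K\ge C R^{19}\,v\log(Rv)\log(2n/\delta)
\end{equation}
independent snapshots, a polynomial time algorithm achieves the following with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] It estimates $c^*_{ij}$ with error less than $1/(2R)$ for all but at most $n/R$ pairs in $\Ncal$.
\item[(b)] Suppose also that $\sum_{j\in\Ncal}\lambda_{0j}\le R$, and that every $c^*_{ij}$ with $i,j\in\Ncal$ lies in a known set $\Ccal\subset[0,R]$ whose elements are at least $1/R$ apart. Then it finds all of these conductances exactly.
\end{enumerate}
\end{theorem}

We have not tried to minimize the exponent of $R$. If $R>n$, there are no exceptional pairs in (a).

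For the protocols in \eqref{eq:protocols}, $c^*_{ij}/\lambda$ is a fraction in $[0,2]$ with denominator at most $d^2$. Distinct fractions of this kind differ by at least $d^{-4}$. Hence (b) applies with $R=\max\{2,d,3\lambda d,d^4/\lambda\}$, and we obtain the following.

\begin{corollary}\label{cor:graphs}
Fix a known rate $\lambda$. Consider push, pull or push-pull gossip on an undirected graph with degrees at most a known $d$, total source rate at most $\lambda$, and average node ages at most $v$, where $v\ge2$. For push and pull, assume that the degree of each node is known. Then the graph can be recovered exactly in polynomial time, with probability at least $1-\delta$, from $O(d^{O(1)}v\log v\log(2n/\delta))$ independent snapshots.
\end{corollary}

For push gossip with source rates $\lambda/n$ and fixed $\delta$, the age bounds in \cite{MM} show that $O(\log^2n\log\log n)$ snapshots suffice on a bounded degree expander, $O(n^{1/3}\log^2n)$ on the toroidal grid, and $O(\sqrt n\log^2n)$ on the ring. The algorithm is not told which kind of graph it faces. Section~\ref{sec:ring} shows that the ring requires $\Omega(\sqrt n/\log n)$ snapshots, so the exponent of $v$ cannot be reduced.

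Section~\ref{sec:ring} also shows that, without reversibility, even all $2^n-1$ average ages may fail to determine the network. However, the joint distribution of the ages carries more information. Call a link $(i,j)$, of any rate, \emph{idle} if every path of positive rate links from the source to $i$ passes through $j$. Such a link never delivers a fresher version.

\begin{theorem}\label{thm:directed}
Consider an arbitrary directed network.
\begin{enumerate}
\item[(a)] The distribution of $(\min(X_j,2))_{j\in\Ncal}$ determines which links are idle and the rates of all other links. The rates of idle links have no effect on the distribution of a snapshot.
\item[(b)] Let $R\ge2$. Suppose that every node, including the source, sends at total rate at most $R$, and that $\lambda_{0j}\ge1/(Rn)$ for all $j\in\Ncal$. Then $CR^{10}n^2\log(2n/\delta)$ independent snapshots suffice to estimate all rates to within $1/R$, in polynomial time and with probability at least $1-\delta$. For $R=3$, $\delta=1/3$ and $n\ge3$, every method needs at least $n^2/54$ snapshots in the worst case.
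\end{enumerate}
\end{theorem}

The networks in this lower bound have average ages at most $n$. Thus a number of snapshots nearly linear in $v$, as in Theorem~\ref{thm:samples}, is not enough without reversibility.

Our last result concerns the forward problem, which \eqref{eq:yates} solves with $2^n\operatorname{poly}(n)$ arithmetic operations.

\begin{theorem}\label{thm:hard}
Computing the exact average age of a given node is \#P-hard, even in symmetric networks with integer rates of size $O(n^4)$. Under the exponential time hypothesis, no deterministic algorithm does so in time $2^{o(n)}$.
\end{theorem}

Theorems~\ref{thm:directed} and~\ref{thm:hard} are proved in Sections~\ref{sec:proof3} and~\ref{sec:hard}.

\section{Related Work}\label{sec:related}
The recursion \eqref{eq:yates} has been applied to rings and clustered networks \cite{Buyukates}, to grids and hypercubes \cite{SU}, to random graphs \cite{Maranzatto}, and to push-pull gossip \cite{pushpull}. A survey appears in \cite{survey}. Maranzatto and Michelen \cite{MM} identified the age of a node with a first passage time and used this to find its order on all graphs of bounded degree. Our Lemma~\ref{lem:levels} is a form of their representation. In all of these works the network is given.

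Recovering a network from cascades has been studied extensively when infection times are observed \cite{GomezRodriguez,Netrapalli,Abrahao}. In particular, $\operatorname{poly}(d)\log n$ complete traces suffice for graphs of degree at most $d$ \cite{Abrahao}. A snapshot is not such a trace: the age of a node records when its version was created, not when the node received it. Without infection times, Amin, Heidari and Kearns \cite{Amin} learn from known seed sets and final infected sets. Hoffmann and Caramanis \cite{Hoffmann} recover trees and bounded degree graphs from the final infected sets of discrete-time cascades, using a number of cascades at least linear in $n$. Inference of dynamics from independent cross sections has also been studied for cancer progression \cite{Schill}, kinetic Ising models \cite{Dettmer} and linear diffusions \cite{Dettling}.

Our tools have several precedents. The use of stationarity equations as estimating equations appears in \cite{HansenScheinkman}. The objective in Theorem~\ref{thm:inverse} is a least squares contrast for the intensities of a point process; see \cite{HRR}. The cancellation of its unobservable term resembles score matching \cite{Hyvarinen}. The proof of Theorem~\ref{thm:samples} uses the standard basic inequality for $\ell_1$ penalties \cite{BvdG}.

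For the forward problem, Kulkarni \cite{Kulkarni} computed shortest path distributions with exponential edge lengths through a Markov chain on cuts. Ando \cite{Ando} studies the complexity of path length distributions with identically distributed edge lengths. Theorem~\ref{thm:hard} concerns the mean in symmetric networks, and its lower bound is exponential in the number of nodes.

\section{Applications of Theorem~\ref{thm:inverse}}\label{sec:applications}
We first solve \eqref{eq:normal} for two nodes. We then prove Theorem~\ref{thm:samples} and examine its limits on the ring.

\subsection{Toy example of Theorem~\ref{thm:inverse}}
Let $n=2$, $w_1=w_2=1$ and $\lambda_{12}=\lambda_{21}=\gamma$. The equations \eqref{eq:normal} are equivalent to
\begin{align*}
\lambda_{0j}\vb{j}+\gamma\bigl(\vb{j}-\vb{1,2}\bigr)&=1,\qquad j=1,2,\\
(\lambda_{01}+\lambda_{02})\vb{1,2}&=1.
\end{align*}
Eliminating the source rates yields
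\begin{equation}
\gamma=\frac{1/\vb{1}+1/\vb{2}-1/\vb{1,2}}{2-\vb{1,2}/\vb{1}-\vb{1,2}/\vb{2}}.
\end{equation}
Thus the link is absent exactly when the reciprocals of the two node ages add up to the reciprocal of the age of the pair.

\subsection{Proof of Theorem~\ref{thm:samples}}\label{sec:proof2}
We describe a snapshot by its level sets
\[
A_m=\{i\in\Vcal\colon X_i\le m\},\qquad m=0,1,2,\ldots
\]
For $j\notin A$ and a vector $u$ indexed by pairs, write
\[
u_j(A)=\sum_{l\in A}u_{lj},\qquad r_j(A)=\sum_{l\in A}\lambda_{lj}.
\]
Since $(X_j-\max(X_i,X_l))^+$ counts the levels $m<X_j$ at which $i,l\in A_m$, we have
\begin{equation}\label{eq:Qlevels}
Q(u)=\sum_{j\in\Ncal}\frac{Q_j(u)}{w_j},\qquad
Q_j(u)=\E\sum_{m<X_j}u_j(A_m)^2.
\end{equation}

Let $I(t)$ consist of the source and all nodes reached from it by a time-ordered chain of transmissions during $[0,t]$. This is a Markov chain that starts at $\{0\}$ and, in state $A$, adds node $j\notin A$ at rate $r_j(A)$. Let $T_j$ be the time at which $j$ is added. For $A\ne\Vcal$, let $\tau(A)$ be the expected time spent in state $A$. The next lemma is proved in Section~\ref{sec:levels}.

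\begin{lemma}\label{lem:levels}
In any network, $\E\sum_{m\ge0}\ind[A_m=A]=\tau(A)$ for all $A\ne\Vcal$. If $\vb{j}\le v$, then for all integers $k\ge0$,
\[
\Prob\bigl[X_j\ge k\lceil 2v\rceil\bigr]\le2^{-k},\qquad \Prob[T_j>2kv]\le2^{-k}.
\]
\end{lemma}

Write $\Ehat$ for the average over the $K$ snapshots. The statistics that we need can be of order $v$, but their absolute means are bounded. This is why the sample size is nearly linear in $v$ rather than quadratic.

\begin{lemma}\label{lem:conc}
Let $Y$ be a function of a snapshot with $\E|Y|\le2$ and $|Y|\le H(X_i+X_j)$, where $H\ge1$, $v\ge2$ and $\vb{i},\vb{j}\le v$. For $0<\alpha\le1$,
\[
\Prob\bigl[|\Ehat Y-\E Y|>\alpha\bigr]\le2\exp\Bigl(-\frac{K\alpha^2}{C_0Hv\log(Hv)}\Bigr),
\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{IEEEproof}
Put $Z=X_i+X_j$. By Lemma~\ref{lem:levels}, $\E e^{Z/s}\le2$ for some $1\le s=O(v)$. Let $z=2s\ln(eHs)$, so that $z\ge2s$. For an integer $p\ge2$, on the event $Z>z$,
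\[
Z^p\le p!\,(2s)^pe^{Z/(2s)}\le p!\,(2s)^p\frac{e^{Z/s}}{eHs}.
\]
It follows that
\[
\E|Y|^p\le2(Hz)^{p-1}+2\,p!\,(2sH)^{p-1}\le3\,p!\,(Hz)^{p-1}.
\]
Bernstein's inequality \cite[Theorem~2.10]{BLM} states that if $\E|Y|^p\le\frac12p!\,\sigma^2L^{p-2}$ for all $p\ge2$, then $|\Ehat Y-\E Y|\le\sqrt{2\sigma^2t/K}+Lt/K$ with probability at least $1-2e^{-t}$. We apply it with $L=Hz$, $\sigma^2=6L$ and $t=K\alpha^2/(48L)$.
\end{IEEEproof}

Next we need to isolate one coordinate $u_{ij}$ from the values $u_j(A)$. We do so by comparing the chain $I(t)$ just before and shortly after node $i$ is added. The resulting test function is used only in the analysis. Set
\begin{equation}\label{eq:constants}
\eta=\frac1{2R},\quad \theta=\frac{\eta}{16R^2},\quad
\kappa=\frac{\theta\eta^2}{48},\quad \mu=\frac{\kappa}{96R^4},
\end{equation}
and let $\pi_{ij}=\Prob[T_i<T_j]$.

\begin{lemma}\label{lem:test}
Suppose that every node receives at total rate at most $R$. For distinct $i,j\in\Ncal$, there is a function $h$ on subsets of $\Vcal$ that vanishes on sets containing $j$, has $|h|\le1/\theta$ and $\E\sum_m|h(A_m)|\le2$, and satisfies
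\begin{equation}\label{eq:test}
\Bigl|\E\sum_m h(A_m)\ind[l\in A_m]-\pi_{ij}\ind[l=i]\Bigr|\le R\theta
\end{equation}
for all $l\in\Vcal\setminus\{j\}$.
\end{lemma}
\begin{IEEEproof}
Let $U$ be uniform on $[0,\theta]$ and independent of the chain. Let $I^-$ be the state just before time $T_i$, and let $I^+=I(T_i+U)$. For $A\ne\Vcal$,
\[
\Prob[I^-=A]\le R\,\tau(A),\qquad \Prob[I^+=A]\le\tau(A)/\theta.
\]
Indeed, the first probability is $\tau(A)r_i(A)$ if $i\notin A$ and is zero otherwise. The second is $1/\theta$ times the expected time spent in $A$ during $[T_i,T_i+\theta]$. If $j\notin A$ and $\tau(A)>0$, define
\[
h(A)=\frac{\Prob[I^+=A]-\Prob[I^-=A]}{\tau(A)},
\]
and otherwise put $h(A)=0$. Then $|h|\le\max(R,1/\theta)=1/\theta$. By Lemma~\ref{lem:levels}, $\E\sum_m|h(A_m)|\le2$, and the expectation in \eqref{eq:test} equals
\[
\Prob[l\in I^+,\,j\notin I^+]-\Prob[l\in I^-,\,j\notin I^-].
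\]

A given node is added during $(T_i,T_i+\theta]$ with probability at most $R\theta$. For $l\ne i$, the first event can occur without the second only if $l$ is added in this interval, and the second can occur without the first only if $j$ is. For $l=i$, the second probability is zero and the first lies in $[\pi_{ij}-R\theta,\pi_{ij}]$.
\end{IEEEproof}

We now define the estimator. Let $\hat Q$ and $\hat Q_j$ be given by \eqref{eq:Qlevels} with $\Ehat$ in place of $\E$, and let
\[
\hat F(c)=\tfrac12\hat Q(c)-\sum_ec_e,\qquad \xi=\nabla\hat F(c^*).
\]
The coordinate of $\xi$ at the pair $\{i,j\}$ is $\Ehat Y_{ij}-1$, where
\begin{align*}
Y_{ij}&=\sum_{m<X_j}r_j(A_m)\ind[i\in A_m]\\
&\qquad+\sum_{m<X_i}r_i(A_m)\ind[j\in A_m].
\end{align*}
The second sum is empty if $i=0$. We have $0\le Y_{ij}\le R(X_i+X_j)$, and $\E Y_{ij}=1$ by Theorem~\ref{thm:inverse}.

Apply Lemma~\ref{lem:conc} to each $Y_{ij}$ with $H=R$ and $\alpha=\mu$. Apply it also, with $H=1/\theta$ and $\alpha=R\theta$, to the statistics $\sum_m|h(A_m)|$ and $\sum_mh(A_m)\ind[l\in A_m]$ for all $i,j,l$ in Lemma~\ref{lem:test}. There are $O(n^3)$ statistics, and $H/\alpha^2=O(R^{19})$ in each case. By \eqref{eq:K} and a union bound, with probability at least $1-\delta$ we have
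\begin{subequations}\label{eq:good}
\begin{gather}
\|\xi\|_\infty\le\mu,\qquad \Ehat\sum_mh(A_m)^2\le3/\theta,\label{eq:good1}\\
\Bigl|\Ehat\sum_m h(A_m)\ind[l\in A_m]-\pi_{ij}\ind[l=i]\Bigr|\le 2R\theta\label{eq:good2}
\end{gather}
\end{subequations}
for all such $i,j,l$. From now on we assume \eqref{eq:good}.

Let $\Pcal$ be the polytope of nonnegative vectors $c$ with $\sum_{l\ne j}c_{lj}\le R$ for all $j\in\Ncal$. It contains $c^*$ because $w_j\le1$. Take $c\in\Pcal$ and put $u=c-c^*$, so that $\sum_{l\ne j}|u_{lj}|\le2R$. Let $b(c)$ be the number of pairs in $\Ncal$ with $|u_{ij}|\ge\eta$.

Consider one such pair. Since $\pi_{ij}+\pi_{ji}=1$, we may order it so that $\pi_{ij}\ge1/2$, and we charge it to $j$. With the function $h$ of this ordered pair, \eqref{eq:good2} gives
\[
\Bigl|\Ehat\sum_{m<X_j}h(A_m)u_j(A_m)\Bigr|\ge\frac\eta2-4R^2\theta=\frac\eta4.
\]
The Cauchy--Schwarz inequality and \eqref{eq:good1} then imply $\hat Q_j(u)\ge\kappa$. Each node is charged at most $2R/\eta=4R^2$ times, and $1/w_j\ge1$. Hence
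\begin{equation}\label{eq:curvature}
b(c)\le\frac{4R^2}{\kappa}\,\hat Q(c-c^*)\qquad\text{for all }c\in\Pcal.
\end{equation}

Given any guess $c^\circ$, let $\hat c$ solve the convex program
\begin{equation}\label{eq:program}
\min_{c\in\Pcal}\ \hat F(c)+\mu\|c-c^\circ\|_1
\end{equation}
to additive accuracy $\mu$. This takes polynomial time, since the coefficients of $\hat Q$ come from the sample averages of \eqref{eq:M}. For $u=\hat c-c^*$, we have $\hat F(\hat c)-\hat F(c^*)=\langle\xi,u\rangle+\frac12\hat Q(u)$. Comparing $\hat c$ with the feasible point $c^*$ yields
\begin{align*}
\tfrac12\hat Q(u)&\le\mu\bigl(\|u\|_1-\|\hat c-c^\circ\|_1+\|c^*-c^\circ\|_1+1\bigr)\\
&\le\mu\bigl(2\|c^*-c^\circ\|_1+1\bigr).
\end{align*}
Together with \eqref{eq:constants} and \eqref{eq:curvature}, this gives
\begin{equation}\label{eq:contraction}
b(\hat c)\le\frac{2\|c^*-c^\circ\|_1+1}{12R^2}.
\end{equation}
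This bound holds for every guess, including guesses that depend on the snapshots.

For part (a), take $c^\circ=0$. Since $\|c^*\|_1\le Rn$, we obtain $b(\hat c)\le n/(4R)$.

For part (b), start from $c^\circ=0$ and solve \eqref{eq:program} repeatedly. After each round, form the next guess by rounding $\hat c_{ij}$ to a nearest element of $\Ccal$ for $i,j\in\Ncal$ and setting the source coordinates to zero. Let $b_t$ be the number of pairs in $\Ncal$ at which guess $t$ is wrong. The source coordinates of $c^*$ sum to at most $R$, so this guess has $\|c^*-c^\circ\|_1\le R(b_t+1)$. Rounding corrects every error smaller than $\eta$. Therefore \eqref{eq:contraction} implies
\[
b_{t+1}\le\frac{b_t+1}{4R}\le\frac{b_t+1}{8}.
\]
Since $b_t$ is an integer and $b_0\le n^2$, it reaches zero within $O(\log n)$ rounds and stays there. This proves Theorem~\ref{thm:samples}.

\subsection{Snapshots of a Ring}\label{sec:ring}
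Consider the ring of \cite{Yates} with $n\ge5$ nodes, source rates $1/n$, and rate $1/2$ in each direction between neighbors. Its average age is $v=\Theta(\sqrt n)$ \cite{Buyukates,MM}. Exchanging the names of nodes $1$ and $2$ produces a ring with a different edge set. Snapshots of the two rings can be coupled so that they agree unless $X_1\ne X_2$. A method that identifies each ring with probability at least $2/3$ must therefore have
\begin{equation}\label{eq:ringlower}
K\Prob[X_1\ne X_2]\ge1/3.
\end{equation}

To bound this probability, consider the window of length $t=2v\lceil\log_2n\rceil$ that ends at the snapshot. Mark each node by the latest source transmission in the window that has reached it, or by a blank if there is none. The number of neighboring pairs with different marks starts at zero. A source transmission raises it by at most two. A gossip transmission cannot raise it, because a node that adopts a neighbor's mark removes one disagreement and creates at most one. By symmetry, nodes $1$ and $2$ end with different marks with probability at most $2t/n$.

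Equal marks imply equal ages unless they are blank. By Lemma~\ref{lem:levels}, node $1$ ends with a blank with probability at most $1/n$. Thus $\Prob[X_1\ne X_2]\le(2t+1)/n$, and \eqref{eq:ringlower} gives $K=\Omega(\sqrt n/\log n)$.

The ring also shows why Theorem~\ref{thm:inverse} needs a condition such as reversibility. Let clockwise links have rate $a$ and counterclockwise links rate $1-a$, where $0\le a\le1$. The complement of a nonempty set $S$ consists of gaps. In \eqref{eq:yates}, the nodes of each gap send into $S$ at total rate one, and adding a sending node to $S$ shortens that gap by one. The source sends into $S$ at rate $|S|/n$. By downward induction on $|S|$, the age $\vbar_S$ depends only on the multiset of gap lengths and not on $a$. Hence the unidirectional and bidirectional rings have the same average age for every subset.

\section{Level Sets for Network Identification}\label{sec:method}
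In this section we relate the level sets $A_m$ to the chain $I(t)$, and then prove Theorems~\ref{thm:inverse} and~\ref{thm:directed}. We use the notation of Section~\ref{sec:proof2}, and write $A+j$ and $A-j$ for $A\cup\{j\}$ and $A\setminus\{j\}$.

\subsection{Level sets as a spreading process}\label{sec:levels}
To obtain the stationary ages, run all Poisson processes on the whole time axis and take the snapshot at time $0$. Let $-\Gamma_1>-\Gamma_2>\cdots$ be the times at which the most recent versions were created. Then $X_j\le m$ exactly when a time-ordered chain of transmissions leads from the source to $j$ during $[-\Gamma_{m+1},0]$. The links are independent of the version process. Therefore $A_m$ has the distribution of $I(\Gamma_{m+1})$, with $\Gamma_{m+1}$ independent of the chain.

The $\Gamma_k$ are the points of a unit rate Poisson process, so their densities sum to one at every $t>0$. It follows that
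\[
\sum_{m\ge0}\Prob[A_m=A]=\int_0^\infty\Prob[I(t)=A]\,dt=\tau(A).
\]
Summing over the sets that omit $j$ gives $\vb{j}=\E[T_j]$.

If $T_j>2kv$, then none of $k$ consecutive intervals of length $2v$ contains a chain from the source to $j$. These $k$ events are independent, and each has probability at most $1/2$ by Markov's inequality. The same argument applies to $X_j$, with blocks of $\lceil2v\rceil$ consecutive version intervals counted backward from time $0$. This proves Lemma~\ref{lem:levels}.

Call a set $A$ containing $0$ \emph{feasible} if each of its nodes can be reached from the source by positive rate links within $A$. These are exactly the sets that $I(t)$ can visit. In particular, $\tau(A)>0$ for every feasible $A\ne\Vcal$.

\subsection{Proof of Theorem~\ref{thm:inverse}}\label{sec:proof1}
We have $c^*_{lj}/w_j=\lambda_{lj}$ and $M^j_{0l}=\vb{j}-\vb{j,l}$. Thus \eqref{eq:normal1} at $c=c^*$ is \eqref{eq:yates} for $S=\{j\}$. For distinct $i,j\in\Ncal$, the same equation gives
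\[
\sum_{l\ne j}\lambda_{lj}M^j_{il}=1-\sum_l\lambda_{lj}\bigl(\vb{i,j}-\vb{i,j,l}\bigr).
\]
Add to this the identity with $i$ and $j$ exchanged. By \eqref{eq:yates} for $S=\{i,j\}$, the two subtracted sums total one. Hence $c^*$ satisfies \eqref{eq:normal2}.

The variable $c_{ij}$ appears in \eqref{eq:Q} only in the terms for $i$ and $j$, and $c_{0j}$ appears only in the term for $j$. Differentiation shows that \eqref{eq:normal} says precisely that the gradient of $\frac12Q(c)-\sum_ec_e$ vanishes.

It remains to show that $Q$ is positive definite. By \eqref{eq:Qlevels} and Lemma~\ref{lem:levels},
\[
Q(u)=\sum_{j\in\Ncal}\frac1{w_j}\sum_{A\not\ni j}\tau(A)\,u_j(A)^2\ge0.
\]
Order the nodes as $j_0=0,j_1,\ldots,j_n$ so that each node of $\Ncal$ has a positive rate link from an earlier node. Every prefix $B_s=\{j_0,\ldots,j_s\}$ is feasible. If $Q(u)=0$, then $u_{j_k}(B_s)=0$ whenever $s<k$. Taking $s=0$ and then successive differences, we find that $u_{j_sj_k}=0$ for all $s<k$. Every unordered pair has this form, so $u=0$. This completes the proof.

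\subsection{Proof of Theorem~\ref{thm:directed}}\label{sec:proof3}
Observing $(\min(X_j,2))_{j\in\Ncal}$ is the same as observing $(A_0,A_1)$. Write
\[
p(A)=\Prob[A_0=A],\quad p(A,B)=\Prob[A_0=A,\,A_1=B].
\]
We have $p(A,B)>0$ exactly when $A\subseteq B$ and both sets are feasible. Necessity follows from Section~\ref{sec:levels}. For sufficiency, let the most recent events be a version change, transmissions in order along a spanning tree of $B$ rooted at the source, another version change, and transmissions in order along such a tree of $A$. Thus the observed distribution determines the feasible sets.

As time runs, $(A_0,A_1)$ is a Markov chain with three kinds of transitions from $(A,B)$:
\begin{itemize}
\item to $(\{0\},A)$ at rate $1$;
\item to $(A+l,B+l)$ at rate $r_l(A)$, for $l\notin A$;
\item to $(A,B+l)$ at rate $r_l(B)-r_l(A)$, for $l\notin B$.
\end{itemize}
For feasible $B$, let $\partial B$ be the set of $j\in B-0$ for which $B-j$ is feasible. For $j\in\partial B$, define
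\[
y(B)=1+\sum_{l\notin B}r_l(B),\qquad t_j(B)=y(B)+r_j(B-j).
\]
With $A=B-j$, the exit rate of the state $(A,B)$ is $t_j(B)$. This state cannot be entered by a transition of the third kind, since that transition would start at $(A,A)$ and have rate zero. Its balance equation is therefore
\begin{align}
&p(A,B)\,t_j(B)=\ind[A=\{0\}]\,p(B)\nonumber\\
&\quad+\sum_{l\in\partial A}\bigl[p(A-l,B)+p(A-l,B-l)\bigr]r_l(A-l).\label{eq:balance2}
\end{align}
For $B\ne\{0\}$, the balance equation of the event $A_0=B$ is
\begin{equation}\label{eq:balance1}
p(B)\,y(B)=\sum_{j\in\partial B}p(B-j)\,r_j(B-j).
\end{equation}
Substituting $r_j(B-j)=t_j(B)-y(B)$ yields
\begin{equation}\label{eq:y}
y(B)=\frac{\sum_{j\in\partial B}p(B-j)\,t_j(B)}{p(B)+\sum_{j\in\partial B}p(B-j)}.
\end{equation}

To prove (a), we determine $r_j(B-j)$ for all feasible $B$ and $j\in\partial B$, by induction on $|B|$. The right side of \eqref{eq:balance2} contains only observed probabilities and rates that were determined for the smaller set $A$. Hence all $t_j(B)$ are determined. Then \eqref{eq:y} gives $y(B)$, and subtraction gives $r_j(B-j)$. If $A$ is feasible but $A+j$ is not, then $r_j(A)=0$. Thus $r_j(A)$ is determined for every feasible $A$ and every $j\notin A$.

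In particular, $\lambda_{0j}=r_j(\{0\})$ is determined. For $i\in\Ncal$, the link $(i,j)$ is idle exactly when every feasible set containing $i$ also contains $j$. If it is not idle, take a simple path from the source to $i$ that avoids $j$. Its node set $A$ is feasible, and so is $A-i$. For any such $A$, we have $\lambda_{ij}=r_j(A)-r_j(A-i)$.

Finally, give the idle links arbitrary rates. No simple path from the source uses one of them: if $(i,j)$ were the first idle link on the path, the path would already have visited $j$. Any chain of transmissions can be shortened to follow a simple path, so the ages are unaffected. This proves (a).

In (b), every set containing $0$ is feasible. For $B=\{0,i,j\}$,
\begin{equation}\label{eq:rate}
\lambda_{ij}=t_j(B)-y(B)-\lambda_{0j},
\end{equation}
and \eqref{eq:balance1} gives $\lambda_{0j}=y(\{0,j\})\,p(\{0,j\})/p(\{0\})$. By \eqref{eq:balance2} and \eqref{eq:y}, each of the three terms in \eqref{eq:rate} is obtained by a bounded number of additions, multiplications and divisions of probabilities. Up to exchanging $i$ and $j$, these probabilities are
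\begin{gather*}
p(\{0\}),\quad p(\{0,j\}),\quad p(B),\\
p(\{0\},\{0,j\}),\quad p(\{0\},B),\quad p(\{0,i\},B).
\end{gather*}
Each of the corresponding events is left at rate at most $1+3R\le4R$. The first has probability $1/(1+\sum_{l\in\Ncal}\lambda_{0l})\ge1/(4R)$. Each of the others is reached from it, through events in this list, by at most two source transmissions and one version change. Balance then shows that all six probabilities are at least $(4R)^{-4}(Rn)^{-2}$.

By the Chernoff bound, $O(R^6n^2\epsilon^{-2}\log(2n/\delta))$ snapshots estimate all of these probabilities, for all pairs, to within a factor $1\pm\epsilon$ with probability at least $1-\delta$. Each term in \eqref{eq:rate} is at most $4R$ and is then estimated with error $O(R\epsilon)$. Taking $\epsilon$ to be a small multiple of $R^{-2}$ proves the upper bound.

For the lower bound, let all source rates be $1/n$. Let the only other links be a directed triangle of unit rate links on nodes $1,2,3$, oriented in one of the two ways. Either snapshot distribution is invariant under rotation of these three coordinates, and exchanging two of them turns one distribution into the other. When the three ages take at most two values, an exchange has the same effect as some rotation. Hence the total variation distance between the two distributions is at most $q_3$, where $q_k$ is the probability that the three ages take exactly $k$ values.

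The ages on the triangle agree once the latest source transmission into it has made two further hops. These hops take mean time $2$, and the time since that transmission has density at most $3/n$. Thus $q_2\le6/n$. The set of three-valued states is entered only by a source transmission in a two-valued state, and it is left at rate at least one. Hence $q_3\le(3/n)q_2\le18/n^2$. Estimates to within $1/3$ reveal the orientation, so success with probability $2/3$ requires $Kq_3\ge1/3$. This gives $K\ge n^2/54$.

\section{Complexity of the Forward Problem}\label{sec:hard}
Here we prove Theorem~\ref{thm:hard}. We use two known results. Counting the linear extensions of a partial order is \#P-complete \cite{BW}. Under the exponential time hypothesis, the independent set problem on $p$ vertices has no deterministic algorithm with running time $2^{o(p)}$ \cite{IPZ}.

Let $G$ be a graph on $U=\{1,\ldots,p\}$, and put $n=p+1$. Give each edge of $G$ rate one in both directions. Join each $i\in U$ to node $n$ at rate $\beta_i$ in both directions. Let the source send to $i$ at rate $\alpha_i$ and to node $n$ at rate $z$. The $\alpha_i$ and $\beta_i$ will be positive integers of size $O(p^2)$.

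For $W\subseteq U$, let $\operatorname{cut}(W)$ count the edges of $G$ that leave $W$, and let $d_W(i)$ count the neighbors of $i$ in $W$. The total rate into $W+n$ is $z+\rho(W)$, where
\[
\rho(W)=\sum_{i\in W}\alpha_i+\sum_{i\in U\setminus W}\beta_i+\operatorname{cut}(W).
\]
Unrolling \eqref{eq:yates} gives
\begin{equation}\label{eq:chains}
\vb{n}=\sum_{\ell=0}^{p}\ \sum_{i_1,\ldots,i_\ell}
\frac{\prod_{s=1}^{\ell}\bigl(\beta_{i_s}+d_{W_{s-1}}(i_s)\bigr)}{\prod_{s=0}^{\ell}\bigl(z+\rho(W_s)\bigr)},
\end{equation}
where $i_1,\ldots,i_\ell$ are distinct elements of $U$ and $W_s=\{i_1,\ldots,i_s\}$.

The values $\rho(W)$ are integers between $0$ and a known bound $L=O(p^3)$. Multiplying \eqref{eq:chains} by $\prod_{k=0}^{L}(z+k)^{p+1}$ therefore produces a polynomial in $z$ of degree $O(p^4)$. By interpolation, the exact ages at the first $O(p^4)$ positive integers $z$ determine the rational function \eqref{eq:chains} in polynomial time. We now read the answers to the two problems from its poles.

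First let $G$ be the comparability graph of a partial order on $U$. Let $d_i^+$ and $d_i^-$ be the numbers of elements above and below $i$. Choose $\beta_i=1+d_i^+$ and $\alpha_i=1+d_i^-$, and put $\beta=\sum_i\beta_i$. Let $g^+(W)$ count the cut edges whose lower element is in $W$, and let $g^-(W)$ count those whose upper element is in $W$. Then
\begin{align*}
\operatorname{cut}(W)&=g^+(W)+g^-(W),\\
\sum_{i\in W}(d_i^+-d_i^-)&=g^+(W)-g^-(W).
\end{align*}
Hence $\rho(W)=\beta+2g^-(W)$, which equals $\beta$ exactly when $W$ is closed downward.

A term of \eqref{eq:chains} thus has a pole of order $p+1$ at $z=-\beta$ exactly when $\ell=p$ and $i_1,\ldots,i_p$ is a linear extension. The numerator of every such term is $\prod_i(1+d_i^++d_i^-)$. Dividing the coefficient of $(z+\beta)^{-p-1}$ by this product gives the number of linear extensions. This proves \#P-hardness.

Next let $G$ be arbitrary, and choose $\beta_i=1$ and $\alpha_i=1+p^2-d_U(i)$. If $W$ contains $e(W)$ edges, then
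\[
\rho(W)=p+p^2|W|-2e(W),\qquad 0\le2e(W)<p^2.
\]
Fix $k$ and put $\rho^*=p+p^2k$. We have $\rho(W)=\rho^*$ exactly when $W$ is an independent set of size $k$. Moreover, $\rho(W)<\rho^*$ if $|W|<k$, and $\rho(W)>\rho^*$ if $|W|>k$. Every term of \eqref{eq:chains} with a pole at $z=-\rho^*$ therefore has a simple pole there, with residue of sign $(-1)^k$. These residues cannot cancel. Thus $\vb{n}$ has a pole at $-\rho^*$ if and only if $G$ has an independent set of size $k$. Since $n=p+1$, an algorithm for the age with running time $2^{o(n)}$ would decide this in time $2^{o(p)}$. This completes the proof.

\section{Conclusion}\label{sec:conclusions}
The equations that give the ages of a gossip network from its rates also give the rates from the ages. For reversible networks with known weights, the inverse problem is a positive definite linear system of quadratic size, although the exact forward problem is \#P-hard. For the standard protocols on graphs of bounded degree, under the assumptions of Corollary~\ref{cor:graphs}, a number of snapshots nearly linear in the age recovers the graph. In this setting, a network that keeps all of its nodes fresh also reveals its topology after few observations.

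Several questions remain open. Theorem~\ref{thm:samples} assumes known weights, which for push or pull gossip on an irregular graph means known degrees. When the rates vary continuously and $R$ is bounded, it allows a small number of poorly estimated pairs relative to $n$. We do not know whether either restriction can be removed at the same sample size. For directed networks in which the source feeds only a few nodes, Theorem~\ref{thm:directed} gives identifiability but no efficient algorithm. Finally, the average ages of single nodes and pairs are exactly as numerous as the rates of a symmetric network, and it would be interesting to know whether they already determine it.

\end{document}
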